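# Acceleration and Optimal Noise Dependence Are Incompatible for High-Dimensional Sectorial Stochastic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly convex minimization and strongly monotone variational inequalities can be solved with a number of stochastic oracle calls equal, up to logarithms, to the noise-free cost plus the statistical cost $S=\sigma^2/(\mu\varepsilon)^2$. These are the cases $\theta=0$ and $\theta=\pi/2$ of problems whose Jacobians have numerical range in a sector of half-angle $\theta$. We prove that this additive law fails, by a power of the condition number $\kappa$, for every $\theta$ strictly in between. Put $\alpha=1-2\theta/\pi$. Without noise, $\kappa^{1/(1+\alpha)+o(1)}$ calls reduce the initial error by a constant factor. Yet there are exponents $1/(1+\alpha)<s<t$ such that, for large $\kappa$ and $S=\kappa^s$, at least $\kappa^t$ calls are necessary. The lower bound holds in sufficiently high dimension, under bounded variance, for every randomized algorithm that queries feasible points, even with sample reuse. As $\theta\to\pi/2$, one can take $s\ge1-O(\alpha^2)$. We also bound the trade-off from above by a single-projection momentum method, and show that the loss is absent for unconstrained affine problems.

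**Keywords.** Stochastic variational inequality; Momentum; Sectorial operator; Oracle complexity; Lower bound.

## 1. Introduction

Let $X\subset\mathbb R^n$ be closed and convex, and let $F(x)=\mathbb E[f(x,\xi)]$ be accessible only through samples. The stochastic variational inequality asks for $x^\star\in X$ with
$$\langle F(x^\star),x-x^\star\rangle\ge0\qquad\forall x\in X.\tag{1.1}$$
Projected stochastic approximation for (1.1) was studied by Jiang and Xu [2], and minibatch extragradient methods by Iusem et al. [3]. Ezeora, Nwawuru and Yao [1] recently combined a single projection with the momentum of C-FISTA [4]. They prove almost sure and linear convergence. They also give the momentum two roles, damping the noise and accelerating the iteration [1, Remark 3.2]. We ask whether any method can perform both roles optimally.

Suppose that $F$ is $\mu$-strongly monotone and $L$-Lipschitz, that the samples have variance at most $\sigma^2$, and that we want $\mathbb E\|\hat x-x^\star\|^2\le\varepsilon^2$. Write
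$$\kappa=L/\mu,\qquad S=\sigma^2/(\mu\varepsilon)^2.$$
The number $S$ is the cost of estimating one value of $F$ to accuracy $\mu\varepsilon$. Up to logarithms, $\sqrt\kappa+S$ calls suffice when $F$ is a gradient (Ghadimi and Lan [5]), and $\kappa+S$ calls suffice in general (Kotsalis, Lan and Li [6]). Both bounds have the form
$$\text{stochastic cost}\ \approx\ \text{noise-free cost}+S.\tag{1.2}$$
Additive bounds also hold for a gradient plus a monotone operator with separate oracles [7], and for the residual criterion [8].

The two classes are joined by the *$\theta$-sectorial* operators, whose Jacobians have numerical range in $\{|\arg z|\le\theta\}$. The angle measures how far $F$ is from a gradient. Spectral information of this kind is known to accelerate linear iterations [9], and to accelerate nonlinear ones locally [10]. The global accelerated method of [11] uses a given decomposition of $F$. Conflicts between speed and robustness are known for deterministic inexact oracles [12] and for particular momentum schemes [13]. Our question concerns unbiased noise and arbitrary methods.

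### Motivation and contributions

Throughout, $0<\theta<\pi/2$ and $\alpha=1-2\theta/\pi$. Let $\mathcal N_\theta(\kappa,S)$ be the number of oracle calls at feasible points needed to reduce the initial distance by a factor of $20$, in the worst case over $\theta$-sectorial problems of all dimensions (Definition 3.2).

**(a) The additive law fails at every intermediate angle.** Our main result, Theorem 5.6, gives exponents $1/(1+\alpha)<s<t$ such that, for all large $\kappa$ and $S=\kappa^s$,
$$\mathcal N_\theta(\kappa,S)\ \ge\ \kappa^t\ \ge\ \tfrac12\kappa^{t-s}\big(\mathcal N_\theta(\kappa,0)+S\big).$$

**(b) Near $\pi/2$, almost all of the acceleration is lost.** One can take $s>1-C\alpha^2$ with an absolute constant $C$. Hence a bound $\kappa^{o(1)}(\kappa^\rho+S)$, valid for all $S$, forces $\rho\ge1-C\alpha^2$. The noise-free exponent is at most $1-\alpha+\alpha^2$.

**(c) A trade-off is attainable.** For each $0<a<\alpha$, a method with one projection per iteration gives
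$$\mathcal N_\theta(\kappa,S)\le C_{\theta,a}\big(\kappa^{1/(1+a)}+\kappa^{1-a}S^a+S\big)\log(2\kappa)$$
(Theorem 4.4). Its case $S=0$ is the benchmark used in (a). By (a), the middle term cannot be deleted when $a$ is close to $\alpha$.

**(d) The obstruction is nonlinear.** For affine $F$ and $X=\mathbb R^n$, the same method attains the bound without the middle term (Proposition 4.5).

The hard instances satisfy the hypotheses that [1] places on the problem, including Lipschitz continuity of every $f(\cdot,\xi)$. Their sample Lipschitz constant is, however, much larger than $L$. The gap $t-s$ that we obtain is small, and the upper and lower bounds do not match.

The lower bound borrows the use of undiscovered coordinates from [14], rare informative samples from [15], and Maurey's sparsification [16]. Its new ingredients are a nonlinear sectorial rule for breaking ties and an amplification of this rule on a tree. The upper bound uses the multiplier method of [17, 18], which was brought into optimization in [19].

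**Organization.** Section 2 collects facts on sectorial operators. Section 3 states the model and the algorithm. Section 4 proves the upper bounds, and Section 5, which can be read first, proves the lower bound. Section 6 concludes.

## 2. Preliminaries

We write $\Pi_X$ for the projection onto $X$ and $N_X$ for its normal cone. Unmarked norms are Euclidean.

**Definition 2.1.** A real square matrix $J$ is *$\theta$-sectorial* if, for all real vectors $u,v$,
$$\mathcal Q_J(u,v):=\sin\theta\,\big(\langle Ju,u\rangle+\langle Jv,v\rangle\big)-\cos\theta\,\big(\langle Ju,v\rangle-\langle Jv,u\rangle\big)\ge0.$$
A locally Lipschitz map is $\theta$-sectorial if its Jacobian is so almost everywhere.

Evaluating $J$ on $u+iv$ shows that this is the condition on the numerical range used above. Sectorial matrices form a closed convex cone containing the symmetric positive semidefinite matrices. If $J$ is sectorial, then so are $J^\top$ and $B^\top JB$ for every $B$. Taking $v=0$ shows that sectorial maps on convex domains are monotone. Mollification preserves sectoriality.

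**Lemma 2.2.** *If $F:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz and $\theta$-sectorial, then, with $L_\theta=(1+\tan\theta)^2L$,*
$$\|F(x)-F(y)\|^2\le L_\theta\langle F(x)-F(y),x-y\rangle.$$

*Proof.* After mollifying, we have $F(x)-F(y)=Ju$, where $u=x-y$ and $J$ is an average of Jacobians. Optimizing $\mathcal Q_J(\rho u,v/\rho)\ge0$ over $\rho$ bounds the skew part of $J$. Cauchy–Schwarz bounds the symmetric part. Together they give
$$\langle Ju,v\rangle\le(1+\tan\theta)\sqrt{\langle Ju,u\rangle\langle Jv,v\rangle}.$$
Take $v=Ju$ and use $\|J\|\le L$. ∎

## 3. Assumptions and the Algorithm

**Assumption 3.1.**

1. The map $F:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz, $\mu$-strongly monotone and $\theta$-sectorial.
2. The set $X$ is closed and convex, $x_0\in X$, and the solution of (1.1) satisfies $\|x_0-x^\star\|\le D$.
3. For every $x$, $\mathbb Ef(x,\xi)=F(x)$ and $\mathbb E\|f(x,\xi)-F(x)\|^2\le\sigma^2$.

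**Definition 3.2.** An *oracle call* evaluates $f(x,\xi)$ at a chosen $x\in X$, with either a fresh independent sample or a previously used one. Algorithms may be randomized. They know $X$, $x_0$ and all the constants above, and all other computation is free. Put $\varepsilon=D/20$. We denote by $\mathcal N_\theta(\kappa,S)$ the least number of calls with which an algorithm guarantees $\mathbb E\|\hat x-x^\star\|^2\le\varepsilon^2$, in every dimension, whenever Assumption 3.1 holds with $L\le\kappa\mu$ and $\sigma^2\le S\mu^2\varepsilon^2$.

Fix $a\in(0,\alpha)$. The positive constants $\delta_1,c_1,c_0$ below depend only on $\theta$ and $a$. They are chosen in Lemmas 4.2 and 4.3.

**Algorithm 1** (single projection with fractional momentum).

1. Set $\lambda=c_0/L$. Choose a batch size $m$ and $\delta\in[(\lambda\mu)^{1/(1+a)},\delta_1]$. Set $\gamma=c_1\lambda\mu\delta^{-a}$ and
$$h(z)=\sum_{j\ge0}h_jz^j=\left(\frac{1-(1-\delta)z}{1-(1-\delta_1)z}\right)^a.$$
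2. For $k=0,\dots,N-1$, let $G_k$ be the mean of $m$ fresh evaluations at $x_k$, with $G_{-1}=G_0$. Compute
$$x_{k+1}=\Pi_X\Big(x_k-\sum_{j=1}^kh_j(x_{k+1-j}-x_{k-j})-\lambda(2G_k-G_{k-1})\Big).$$
3. Return $\bar x_N=Z^{-1}\sum_{k=1}^Ne^{2\gamma k}x_k$, where $Z=\sum_{k=1}^Ne^{2\gamma k}$.

**Remark 3.3.** For $\delta=\delta_1$ the momentum vanishes, and the update is the forward-reflected step of [20]; see also [6]. Decreasing $\delta$ lengthens the memory.

## 4. Convergence Analysis

In this section, $c,C>0$ depend only on $\theta$ and $a$. Let $\ell^2_\gamma$ be the space of two-sided sequences in $\mathbb R^n$ with inner product $\langle u,v\rangle_\gamma=\sum_ke^{2\gamma k}\langle u_k,v_k\rangle$. Put
$$z=e^{\gamma-i\omega},\qquad\hat u(\omega)=\sum_ku_kz^k,\qquad\|u\|_\gamma^2=\frac1{2\pi}\int_{-\pi}^\pi\|\hat u\|^2d\omega.$$
We identify convolution operators with their symbols. Thus $z$ is the delay, $\Delta=1-z$ is the backward difference, and we set $H=(1-z)h(z)$. Define
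$$K_\gamma(\nu)=\nu^2+\gamma^2+\sqrt{\gamma^2+\nu^2\sin^2\theta}+i\nu\cos\theta,\qquad\frac1{M_\gamma(\omega)}=\sum_{j\in\mathbb Z}\frac1{K_\gamma(\omega+2\pi j)}.$$
For $\gamma>0$, the symbol $M_\gamma$ is continuous and has positive real part.

### 4.1. An energy inequality

**Lemma 4.1.** *Let $\gamma>0$, and let $A:\mathbb R^n\to\mathbb R^n$ be Lipschitz and $\theta$-sectorial with $A(0)=0$. Then $\langle A(u),M_\gamma u\rangle_\gamma\ge0$ for all $u\in\ell^2_\gamma$, where $A$ acts termwise.*

*Proof.* By mollification and dominated convergence, we may assume $A\in C^1$. Put $v=M_\gamma u$, and define $q(\nu)>0$ by
$$q\sin\theta=\gamma\cos\theta+\sqrt{\gamma^2+\nu^2\sin^2\theta}.$$
Extend $u$ to the half-plane $s\ge0$ by
$$U(t,s)=\frac{e^{-\gamma t}}{2\pi}\int_{\mathbb R}\frac{\hat v(\nu)}{K_\gamma(\nu)}e^{i\nu t-q(\nu)s}d\nu.$$
Periodization gives $U(k,0)=u_k$. For fixed $\gamma$ we have $|K_\gamma|\asymp1+\nu^2$ and $q\asymp1+|\nu|$. Hence $e^{\gamma t}U$ belongs to the Sobolev space $H^1$ of the half-plane, and its trace belongs to $H^1(\mathbb R)$. The same holds for $e^{\gamma t}P$, where $P=A(U)$.

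The inequality $\mathcal Q_{DA(U)}(U_s,U_t)\ge0$ reads
$$\langle P_t,\sin\theta\,U_t+\cos\theta\,U_s\rangle+\langle P_s,\sin\theta\,U_s-\cos\theta\,U_t\rangle\ge0.$$
Integrate it against $e^{2\gamma t}dt\,ds$, apply Plancherel's theorem in $t$, and integrate by parts in $s$. Let $\tilde P,\tilde U$ be the Fourier transforms of $e^{\gamma t}P,e^{\gamma t}U$. On these, $\partial_t$ acts as $\chi=i\nu-\gamma$. In the interior, $\tilde P$ is paired with $\tilde U$ multiplied by
$$\bar\chi(\chi\sin\theta-q\cos\theta)-q(q\sin\theta+\chi\cos\theta)=(\nu^2+\gamma^2-q^2)\sin\theta+2\gamma q\cos\theta=0.$$
On the boundary, the factor is $q\sin\theta+\chi\cos\theta=K_\gamma-|\chi|^2$.

Now add the inequality $\int e^{2\gamma t}\langle P_t,U_t\rangle|_{s=0}\,dt\ge0$, whose factor is $|\chi|^2$. Since $K_\gamma\tilde U(\cdot,0)=\hat v$, we obtain
$$0\le\frac1{2\pi}\int_{\mathbb R}\langle\tilde P(\nu,0),\hat v(\nu)\rangle d\nu=\sum_ke^{2\gamma k}\langle A(u_k),v_k\rangle.\qquad∎$$

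For $|\omega|\le\pi$, write
$$\varpi=|\omega|+\delta,\qquad E=\omega^2\varpi^a+\delta\lambda\mu,\qquad\mathcal E(u)=\frac1{2\pi}\int_{-\pi}^\pi E\,\|\hat u\|^2d\omega.$$

**Lemma 4.2.** *There are $\delta_1,\eta,c_1\in(0,1/4]$ with the following property. If $0<\lambda\mu\le\delta^{1+a}$, $\delta\le\delta_1$ and $\gamma=c_1\lambda\mu\delta^{-a}$, then $W=M_\gamma+\eta\delta+\eta|1-z|^2$ satisfies*
$$\operatorname{Re}(H\bar W)+\eta\delta\lambda\mu\ge cE,\tag{4.1}$$
$$|h(z)|\le C,\qquad|W|\le C\varpi,\qquad|1-z|^2+|W-\eta\delta z^2|^2\le CE\varpi^{-a}.\tag{4.2}$$

*Proof.* By symmetry and continuity, it suffices to consider $0<\omega\le\pi$.

*The multiplier.* Write $M_\gamma=K_\gamma/(1+K_\gamma R_\gamma)$, where $R_\gamma$ is the sum over $j\ne0$ in its definition. For $\gamma\le1$ we have $|K_\gamma-K_0|\le2\gamma$, $|R_\gamma|\le C$ and $|R_\gamma-R_0|\le C\gamma$. The continuous function $1+K_0R_0$ equals one at zero. It has no zero on $(0,\pi]$, because $\operatorname{Re}(1/M_0)>0$. Therefore, for small $\gamma$,
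$$|M_0|\asymp\omega,\qquad|M_\gamma-M_0|\le C\gamma,\qquad\lim_{\omega\downarrow0}\arg M_0=\pi\alpha/2.$$
The odd function $-\operatorname{Im}(1/K_0(\nu))$ equals $\cos\theta/(\nu|\nu+e^{i\pi\alpha/2}|^2)$ for $\nu>0$, and is decreasing there. So $-\operatorname{Im}(1/M_0)$ is an alternating series with decreasing terms, and is nonnegative. By compactness, $0\le\arg M_0\le\pi/2-c$.

*The filter.* Let $H_0=H(e^{-i\omega})$. Then $\arg H_0=(\pi-\omega)/2+a\vartheta$, where
$$\vartheta=\arg\frac{1-(1-\delta)e^{-i\omega}}{1-(1-\delta_1)e^{-i\omega}},\qquad0\le\vartheta\le\min\{\pi/2,\,C\omega/\varpi\}.$$
Choose $\omega_0$ so that $\arg M_0\ge(a+\alpha)\pi/4$ on $(0,\omega_0]$. Then choose $\delta_1$ so that $\vartheta\le\omega_0/4$ on $[\omega_0,\pi]$ for all $\delta\le\delta_1$. On both intervals, $|\arg H_0-\arg M_0|\le\pi/2-c$. Since $|H_0|\asymp\omega\varpi^a$,
$$\operatorname{Re}(H_0\bar M_0)\ge c\omega^2\varpi^a,\qquad\operatorname{Re}H_0\ge-C\omega^2\varpi^a/\delta.$$

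*The perturbation.* We have $\gamma\le c_1\delta\le\delta/4$. On the segment from $e^{-i\omega}$ to $z$, this gives $|h|\le C\varpi^a$ and $|h'|\le C\varpi^{a-1}$. Hence $|H-H_0|\le C\gamma\varpi^a$. Combining the estimates and fixing $\eta$ small, we obtain
$$\operatorname{Re}(H\bar W)\ge\varpi^a(c\omega^2-C\delta\gamma).$$
If $\omega\ge\delta$, then $\delta\gamma\le c_1\omega^2$. If $\omega\le\delta$, then $\varpi^a\delta\gamma\le2c_1\delta\lambda\mu$. So (4.1) holds for small $c_1$.

Finally, $|M_\gamma|+|1-z|\le C(\omega+\gamma)$ and $(\omega+\gamma)^2\varpi^a\le CE$. These give (4.2). ∎

**Lemma 4.3.** *Let $c_0\le\delta_1^{1+a}$ be sufficiently small. For every $u\in\ell^2_\gamma$, the sequence $g_k=F(x^\star+u_k)-F(x^\star)$ satisfies*
$$\langle Hu+\lambda(1-\Delta^2)g,\,Wu\rangle_\gamma\ge c\,\mathcal E(u).$$

*Proof.* Lemmas 4.1 and 2.2 and strong monotonicity give
$$\langle g,Wu\rangle_\gamma\ge\eta\delta\mu\|u\|_\gamma^2+\frac\eta{L_\theta}\|\Delta g\|_\gamma^2.$$
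By (4.2), $|1-z|^2|W|^2\le CE$. Young's inequality then gives
$$\langle\Delta^2g,Wu\rangle_\gamma\le\frac\eta{L_\theta}\|\Delta g\|_\gamma^2+CL\,\mathcal E(u).$$
Combine these with (4.1), and take $c_0=\lambda L$ small. ∎

### 4.2. Rate of convergence

**Theorem 4.4.** *Under Assumption 3.1, for $0<a<\alpha$, Algorithm 1 satisfies*
$$\mathbb E\|\bar x_N-x^\star\|^2\le C\kappa^4e^{-2\gamma N}D^2+\frac{C\sigma^2}{\mu^2\kappa\delta m}.\tag{4.3}$$
*For $0<\varepsilon\le D$ and $S=\sigma^2/(\mu\varepsilon)^2$, suitable parameters give mean-square error at most $\varepsilon^2$ within*
$$C\big(\kappa^{1/(1+a)}+\kappa^{1-a}S^a+S\big)\log(2\kappa D/\varepsilon)\tag{4.4}$$
*oracle calls.*

*Proof.* Set $u_k=0$ for $k\le0$ and $u_k=x_k-x^\star$ for $1\le k\le N$. The symbol $W$ is bounded and $\operatorname{Re}W\ge\eta\delta$. By the Lax–Milgram theorem, there is a unique continuation $u\in\ell^2_\gamma$ with $(Wu)_k=0$ for all $k>N$. It depends linearly on $u_1,\dots,u_N$. Define $g$ as in Lemma 4.3, and put $\zeta_k=G_k-F(x_k)$ and $\zeta_{-1}=\zeta_0$.

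Let $n^\star=-F(x^\star)\in N_X(x^\star)$. The projections provide $n_k\in N_X(x_k)$ such that, for $1\le k\le N$,
$$(Hu+\lambda(1-\Delta^2)g)_k+\lambda(n_k-n^\star)=b_k-\lambda v_k.\tag{4.5}$$
Here $v_k=2\zeta_{k-1}-\zeta_{k-2}$ and
$$b_k=h_{k-1}(x_0-x^\star)-\lambda(\mathbf 1_{k=1}-\mathbf 1_{k=2})(F(x_0)-F(x^\star)).$$
Extend $b$ and $v$ by zero. By (4.2), $\|b\|_\gamma\le CD$.

For $\rho>0$, the map $A_\rho(y)=\rho^{-1}(I-\Pi_X)(x^\star+\rho n^\star+y)-n^\star$ is the Lipschitz gradient of a convex function. It vanishes at zero, and it sends $u_k+\rho(n_k-n^\star)$ to $n_k-n^\star$. Let $u^\rho$ be the continuation of these $N$ points. Lemma 4.1 and monotonicity give $\langle A_\rho(u^\rho),Wu^\rho\rangle_\gamma\ge0$. Letting $\rho\downarrow0$, we obtain
$$\sum_{k=1}^Ne^{2\gamma k}\langle n_k-n^\star,(Wu)_k\rangle\ge0.$$
Pairing (4.5) with $Wu$ and using Lemma 4.3 now gives
$$c\,\mathcal E(u)\le\langle b-\lambda v,Wu\rangle_\gamma.\tag{4.6}$$

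The term containing $b$ is at most $CD\sqrt{\mathcal E(u)/(\delta\lambda\mu)}$. The errors $\zeta_0,\zeta_1,\dots$ are martingale differences, so
$$\mathbb E\langle v_k,u_{k-2}\rangle=0,\qquad\mathbb E\|\hat v(\omega)\|^2\le C\sigma^2Z/m.$$
By (4.2) and Cauchy–Schwarz,
$$|\mathbb E\langle v,Wu\rangle_\gamma|=|\mathbb E\langle v,(W-\eta\delta z^2)u\rangle_\gamma|\le C\Big(\frac{\sigma^2Z}m\int_{-\pi}^\pi\varpi^{-a}d\omega\Big)^{1/2}\big(\mathbb E\,\mathcal E(u)\big)^{1/2}.$$
The integral is bounded because $a<1$. Therefore
$$\mathbb E\,\mathcal E(u)\le\frac{CD^2}{\delta\lambda\mu}+\frac{C\lambda^2\sigma^2Z}m.$$
Jensen's inequality gives $\|\bar x_N-x^\star\|^2\le\mathcal E(u)/(Z\delta\lambda\mu)$. Since $\delta\ge\lambda\mu=c_0/\kappa$, this proves (4.3).

For (4.4), take $\delta$ to be the admissible value nearest to $S/\kappa$. Take $m=1+\lceil CS/(\kappa\delta)\rceil$ and $N=\lceil C\kappa\delta^a\log(2\kappa D/\varepsilon)\rceil$. ∎

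**Proposition 4.5.** *If, in addition, $X=\mathbb R^n$ and $F$ is affine, then (4.4) holds without the term $\kappa^{1-a}S^a$.*

*Proof.* Let $J=DF$ and take $\delta^{1+a}=\lambda\mu$, so that $E\asymp\varpi^{2+a}$. The inequality of Lemma 4.3 is now a translation-invariant quadratic inequality, so it holds at each frequency. Since $|W|\le C\varpi$, the symbol $\mathcal T=H+\lambda(1-\Delta^2)J$ satisfies $\|\mathcal T^{-1}\|\le C\varpi^{-1-a}$.

This time, continue $u$ beyond $N$ by the recursion $\mathcal Tu=b-\lambda v$. Applying (4.6) at every horizon shows that this continuation lies in $\ell^2_\gamma$. Plancherel's theorem gives
$$\mathbb E\|u\|_\gamma^2\le C\kappa^2D^2+C\lambda^2\sigma^2Z\delta^{-1-2a}/m.$$
So the last term of (4.3) can be replaced by $C\sigma^2\delta/(\mu^2m)$. Take $m=1+\lceil CS\delta\rceil$, and note that $\gamma=c_1\delta$. ∎

## 5. The Lower Bound

The auxiliary notation of Section 4 is not used here. We write $e_j$ for the coordinate vectors.

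We shall build an operator whose value on the undiscovered coordinates is sparse, except for a remainder of small $\ell^1$-norm. An unbiased oracle of small variance can then sparsify that remainder as well.

### 5.1. Sectorial rules for breaking ties

**Definition 5.1.** A *selector* of size $b\ge2$ and range $R\ge1$ is a map $V:\mathbb R^b_+\to\mathbb R^b$, positively homogeneous of degree one, such that:

1. near every nonzero $p\in\mathbb R^b_+$, $V$ has a $C^1$ extension, and $DV(p)$ is $\theta$-sectorial;
2. $\|V(p)\|_\infty\le R\|p\|_1$;
3. $V_j(e_k)\ge V_k(e_k)+1$ whenever $j>k$.

The strict inequality $a<\alpha$ in the next lemma is the source of the main theorem.

**Lemma 5.2.** *For every $\theta\in(0,\pi/2)$ there are $a\in(0,\alpha)$ and $C_\theta$ such that selectors of size $b$ and range $C_\theta b^a$ exist for all $b\ge2$.*

*Proof.* **Step 1: a sectorial map in four real dimensions.** Give $\mathbb C^2$ its real inner product. Put $\eta=(2-2^\alpha)/4>0$ and
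$$\varphi(z)=\eta|z_1|^2+\operatorname{Re}\big(\bar z_1^2(z_2-z_1^2)\big)+\frac2\eta|z_2-z_1^2|^2.$$
For $u\in\mathbb C^2$ and $k=u_2-2z_1u_1$, the Laplacian of $\varphi$ along the complex line $z+\mathbb Cu$ is
$$\nabla^2\varphi[u,u]+\nabla^2\varphi[iu,iu]=4\Big(\eta|u_1|^2+2\operatorname{Re}(\bar z_1\bar u_1k)+\frac2\eta|k|^2\Big).$$
On the bidisc $|z_1|,|z_2|\le1$, this is at least $c\|u\|^2$ for some $c>0$.

Let $A_0(z)=e^{i\theta}z+\rho\nabla\varphi(z)$ with $\rho>0$. On the bidisc,
$$\begin{aligned}\frac{\mathcal Q_{DA_0}(u,v)}{\sin\theta}&=\cos\theta\,\|v-iu\|^2+\rho\big(\nabla^2\varphi[u,u]+\nabla^2\varphi[v,v]\big)\\&\ge(\cos\theta-C\rho)\|v-iu\|^2+\tfrac12c\rho\|u\|^2.\end{aligned}$$
Fix $\rho$ so small that this form is positive definite.

For $r>0$, define $A(r,z)=(\Lambda r,\,rA_0(z/r))$. Its Jacobian is block triangular, with diagonal blocks $\Lambda$ and $DA_0(z/r)$. The off-diagonal block is bounded on the cone $|z_1|,|z_2|\le r$. Hence $A$ is $\theta$-sectorial on this cone when $\Lambda$ is large.

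**Step 2: its values on a curve.** Differentiating $\varphi$ at points where $z_2=z_1^2$ gives
$$A_0(e^{i\omega},e^{2i\omega})=(c_1e^{i\omega},c_2e^{2i\omega}),\qquad c_1=e^{i\theta}+\rho(2\eta-2),\quad c_2=e^{i\theta}+\rho.$$
Thus $c_1+2^\alpha c_2=(1+2^\alpha)e^{i\theta}-2\rho\eta$. Since $\theta+\pi\alpha/2=\pi/2$,
$$\operatorname{Re}\big((c_1+2^\alpha c_2)e^{i\pi\alpha/2}\big)=-2\rho\eta\sin\theta<0.$$
Recall that $\Gamma(-a)<0$ for $0<a<1$. By continuity, we can fix $a\in(0,\alpha)$ with
$$g:=\Gamma(-a)\operatorname{Re}\big((c_1+2^ac_2)e^{i\pi a/2}\big)>0.$$

**Step 3: integration over frequencies.** For $\nu>0$, let
$$B_\omega p=\sum_{j=1}^bp_j\,(1,e^{i\omega j},e^{2i\omega j}),\qquad V(p)=\frac2g\int_{\nu/b}^\infty B_\omega^\top A(B_\omega p)\,\frac{d\omega}{\omega^{1+a}},$$
with $V(0)=0$. Each $B_\omega$ maps $\mathbb R^b_+$ into the cone of Step 1, and these maps are uniformly bounded. So $V$ is homogeneous and has properties 1 and 2, with $R\le C(b/\nu)^a$.

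For $l=j-k\in[1,b]$,
$$V_j(e_k)-V_k(e_k)=\frac2g\int_{\nu/b}^\infty\operatorname{Re}\big(\bar c_1(e^{i\omega l}-1)+\bar c_2(e^{2i\omega l}-1)\big)\frac{d\omega}{\omega^{1+a}}.$$
We have $\int_0^\infty(e^{i\omega l}-1)\omega^{-1-a}d\omega=\Gamma(-a)l^ae^{-i\pi a/2}$. So the last integral, extended to $(0,\infty)$, equals $gl^a$. The omitted part has modulus at most $Cl(\nu/b)^{1-a}\le C\nu^{1-a}l^a$. A small $\nu$, independent of $b$, gives property 3. ∎

Near $\pi/2$, a different construction does much better. Its quadratic term is the conservative discretization of Burgers' nonlinearity used in [21].

**Lemma 5.3.** *There is an absolute constant $C$ such that a selector of size $b\ge3$ and range $130$ exists whenever $\tan\theta\ge C\sqrt{\ln b}$.*

*Proof.* Put $\iota=1/48$ and $\rho=1+1/\ln b$. Write $u_j=\sum_{i\ge j}p_i$, with $u_{b+1}=0$. On the cone where $p_j\ge\iota u_1/b>0$ for all $j$, define
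$$B_j(p)=-\frac{u_j^2+u_ju_{j+1}+u_{j+1}^2}{u_1},\qquad\Phi(p)=\tfrac12\|p\|_\rho^2,\qquad\tilde V=B+25u_1\mathbf 1+\tfrac12\nabla\Phi.$$
By homogeneity, we may compute Jacobians at $u_1=1$. For a direction $y$, put
$$v_j=\sum_{i\ge j}y_i,\qquad\mathcal H(y)=\sum_jp_j(v_j^2+v_{j+1}^2),\qquad\mathcal I(y)=\sum_j\frac{y_j^2}{p_j}\ge\|y\|_1^2.$$
The Jacobian $J_0$ of $B+25u_1\mathbf 1$ is given by
$$(J_0y)_j=-(2u_j+u_{j+1})v_j-(u_j+2u_{j+1})v_{j+1}+(25-B_j)v_1.\tag{5.1}$$
Multiply by $y_j=v_j-v_{j+1}$ and sum. Telescoping $3u_jv_j^2$ gives
$$\langle J_0y,y\rangle=\sum_jp_j(v_j^2+v_jv_{j+1}+v_{j+1}^2)+22v_1^2-v_1\langle B,y\rangle.$$
Both $|B_j+3u_j^2|$ and $|B_j+3u_{j+1}^2|$ are at most $3p_j$. Telescoping $3u_j^2v_j$ therefore gives $|\langle B,y\rangle|\le3|v_1|+3\sqrt{2\mathcal H(y)}$. It follows that
$$\langle J_0y,y\rangle\ge\tfrac14\mathcal H(y)+v_1^2.$$
By (5.1) and Cauchy–Schwarz,
$$|\langle J_0y,y'\rangle|\le C\sqrt{\langle J_0y,y\rangle\,\mathcal I(y')}.$$

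We also have $p_j^{\rho-1}\ge\iota/e$ and $1/e\le\|p\|_\rho\le1$. Hence
$$\nabla^2\Phi[y',y']\ge(\rho-1)\|p\|_\rho^{2-\rho}\sum_jp_j^{\rho-2}(y_j')^2\ge\frac c{\ln b}\,\mathcal I(y').$$
Since $\nabla^2\Phi$ is symmetric, $J=D\tilde V$ satisfies
$$|\langle Jy,y'\rangle-\langle Jy',y\rangle|\le C\sqrt{\ln b}\,\big(\langle Jy,y\rangle+\langle Jy',y'\rangle\big).$$
So $\tilde V$ is $\theta$-sectorial under the stated condition.

Finally, let $\Theta p=(1-\iota)p+\iota u_1\mathbf 1/b$ and $V(p)=5\Theta^\top\tilde V(\Theta p)$. At unit mass, $-3\le B_j\le0$ and $0\le\partial_j\Phi\le1$. So the range of $V$ is at most $130$. For $j>k$, the formula for $B$ gives $B_j(e_k)-B_k(e_k)=1$. Replacing $e_k$ by $\Theta e_k$ changes each $B_j$ by at most $6\iota$. Thus
$$V_j(e_k)-V_k(e_k)\ge5(1-\iota)(1-12\iota-\tfrac12)>1.\qquad∎$$

### 5.2. Amplification on a tree

Fix a selector $V$ of size $b$ and range $R$, and positive integers $M$ and $r$. Set
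$$w=8R,\quad K=Mr,\quad d=b^K,\quad\ell=dw^{K+1},\quad q=(3Mb)^r,\quad\beta=(1+1/w)^{-r}.\tag{5.2}$$
Let $\Delta_d$ be the probability simplex in $\mathbb R^d$.

**Lemma 5.4.** *There is a map $P:\mathbb R^d\to\Delta_d$ with the following properties.*

1. *It is $1$-Lipschitz and $\theta$-sectorial.*
2. *The equation $p=P(-\ell p)$ has a solution $p^\star$ with all entries in $[1/(2d),3/(2d)]$.*
3. *For each $y$, there is a set $I(y)$ of at most $q$ indices, determined by the supports of $y$ and $P(y)$, such that*
$$\sum_{j\notin I(y),\ y_j=0}P_j(y)\le\beta.$$

*Proof.* Identify the coordinates with the leaves of an ordered $b$-ary tree of height $K$. Leaves have height zero. For an internal node $v$, let $h(v)$ be its height, and let $E_vp\in\mathbb R^b$ list the total masses of $p$ below its children. Define
$$T(p)=p+\sum_vw^{h(v)}E_v^\top V(E_vp).$$
This map is continuous and $1$-strongly monotone on $\Delta_d$. So $P=(T+N_{\Delta_d})^{-1}$ is everywhere defined and $1$-Lipschitz.

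*Property 1.* Let $Y$ be the set of $y$ for which $P(y)$ lies in the relative interior of a given face. Let $\Pi$ be the orthogonal projector onto the directions of that face. On $Y$,
$$(I-\Pi)P(y)\text{ is constant},\qquad\Pi\,T(P(y))=\Pi y.$$
In the second identity, we may omit from $T$ the nodes of zero mass. What remains is $C^1$ near $P(y)$, and its Jacobian $J$ at $P(y)$ is sectorial.

Almost every $y\in Y$ is a density point of $Y$ at which $B=DP(y)$ exists. There, the two identities give $\Pi B=B$ and $\Pi JB=\Pi$. Hence $B^\top=B^\top JB$, and $B$ is sectorial. There are finitely many faces, so property 1 follows.

*Property 2.* Let $p^\star$ solve the variational inequality for $T+\ell I$ on $\Delta_d$. Then $p^\star=P(-\ell p^\star)$. If $p_i^\star>0$, then for every $j$,
$$\ell p_i^\star+T_i(p^\star)\le\ell p_j^\star+T_j(p^\star).$$
Since $\|T(p^\star)\|_\infty\le2Rw^K=\ell/(4d)$, any two entries of $p^\star$ differ by at most $1/(2d)$.

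*Property 3.* Put $p=P(y)$. Call a leaf $j$ *live* if $y_j=0$ and $p_j>0$. Call a node live if it has a live leaf below it. Because $y-T(p)\in N_{\Delta_d}(p)$, the number $T_j(p)$ is the same for all live leaves.

Consider a live internal node $v$ of height $h$ and mass $m$. Let $\bar p=E_vp/m$, let $\mathcal L$ be the set of its live children, and let $k=\min\mathcal L$. For a leaf $j$ below $v$, the term $p_j$ and the nodes strictly below $v$ contribute to $T_j(p)$ at most
$$Rm(1+w+\dots+w^{h-1})\le mw^h/4$$
in absolute value. The nodes above $v$ contribute equally to all these leaves. Consequently,
$$|V_i(\bar p)-V_k(\bar p)|\le\tfrac12\qquad(i\in\mathcal L).$$
Monotonicity of $V$ and Definition 5.1 now give
$$\begin{aligned}0&\le\langle V(\bar p)-V(e_k),\bar p-e_k\rangle\\&=\sum_{i\ne k}\bar p_i\big[(V_i(\bar p)-V_k(\bar p))-(V_i(e_k)-V_k(e_k))\big]\\&\le-\tfrac12\,\bar p(\mathcal L\setminus\{k\})+4R\,\bar p(\mathcal L^c).\end{aligned}$$
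That is,
$$\bar p(\mathcal L\setminus\{k\})\le w\,\bar p(\mathcal L^c).\tag{5.3}$$

Draw a leaf with law $p$, and reveal its path from the root one step at a time. Call a step a *turn* if it enters a live child other than the first one. By (5.3), the process
$$(1+1/w)^{\text{number of turns so far}}\cdot\mathbf 1\{\text{the current node is live}\}$$
is a supermartingale. So the live leaves with more than $r$ turns have total mass at most $\beta$.

Let $I(y)$ be the set of live leaves with at most $r$ turns. Such a leaf is determined by $r$ levels containing its turns and by the children chosen at those levels. Hence $|I(y)|\le\binom{Mr}rb^r\le q$. ∎

### 5.3. The oracle and the main theorem

**Lemma 5.5.** *With the notation (5.2),*
$$\mathcal N_\theta\big(1+\ell,\ 200\beta^2d/q\big)>d/(4q).$$
*The hard instances can be chosen with every $f(\cdot,\xi)$ Lipschitz, uniformly in $\xi$.*

*Proof.* **The operator.** Let $n\gg d$. Let $U:\mathbb R^d\to\mathbb R^n$ send the $d$ leaves to distinct coordinates, chosen uniformly at random. Put $D=2/\sqrt d$, $x_0=0$, $X=\{x:\|x\|\le D\}$ and
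$$F(x)=x-UP(-\ell U^\top x).$$
By Lemma 5.4, $F$ is $\theta$-sectorial, with $\mu=1$ and $L=1+\ell$. Its zero $x^\star=Up^\star$ lies in $X$.

**The samples.** Fix a small $\tau>0$. Let $\phi_0:\mathbb R\to[0,1]$ be Lipschitz, zero on $2\tau+4\tau\mathbb Z$, and equal to one outside the $\tau^2$-neighborhood of that set. Put $\phi(y)=\prod_j\phi_0(y_j)$.

A sample $\xi$ has three independent parts: a vector $\zeta$ uniform on $[-\tau/2,\tau/2]^d$, a list of $q$ independent uniform numbers, and a Bernoulli variable $\chi$ of mean $1/d$.

Given $x$, round $U^\top x+\zeta$ to a nearest point $\tilde x\in4\tau\mathbb Z^d$. Write $P(-\ell\tilde x)=p'+p''$, where $p''$ is the part bounded in Lemma 5.4(3). Use the uniform numbers to draw independent indices $j_1,\dots,j_q$ with law $p''/\|p''\|_1$. Set
$$g(x,\xi)=\phi(U^\top x+\zeta)\Big(p'+\frac{\|p''\|_1}q\sum_{i=1}^qe_{j_i}\Big),$$
omitting the sum if $p''=0$. The bracket lies in $\Delta_d$ and is constant on each rounding cell, while $\phi$ vanishes on the cell boundaries. So $g(\cdot,\xi)$ is Lipschitz, uniformly in $\xi$. The same is true of
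$$f(x,\xi)=x-U\Big(g(x,\xi)+d\chi\big[P(-\ell U^\top x)-\mathbb Eg(x,\cdot)\big]\Big),$$
and $\mathbb Ef(x,\xi)=F(x)$.

Given $\zeta$, the bracket in $g$ has mean $P(-\ell\tilde x)$ and variance at most $\beta^2/q$. Moreover, $\|\tilde x-U^\top x\|\le3\tau\sqrt d$ and $\mathbb P(\phi\ne1)\le2d\tau$. As $\tau\to0$, the variance of $f$ is therefore at most $\beta^2/q+o(1)$, uniformly in $x$, $U$ and $n$. Fix $\tau\le1/(2d)$ such that it is at most $\sigma^2:=2\beta^2/q$. Since $\varepsilon^2=1/(100d)$, we have $\sigma^2/\varepsilon^2=200\beta^2d/q$.

**An ideal experiment.** Consider an algorithm making $N\le d/(4q)$ calls. Projecting its output onto $X$ cannot increase the error, so assume $\hat x\in X$. Draw in advance its internal randomness and the at most $N$ samples it uses.

We maintain a set of *disclosed* leaves, initially empty, together with their positions in $\mathbb R^n$. To answer a query $x$:

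- replace by zero the entries of $U^\top x$ at undisclosed leaves;
- compute $g$ from the resulting vector;
- disclose the support of $g$, and return $x-Ug$.

The support of $g$ lies in $\operatorname{supp}\tilde x\cup I(-\ell\tilde x)\cup\{j_1,\dots,j_q\}$. So each call discloses at most $2q$ new leaves, and at least $d/2$ leaves remain undisclosed at the end.

Every choice in this experiment depends only on the pre-drawn randomness and on positions already disclosed. Given that information, each undisclosed leaf is uniformly distributed over the unused positions. A point of $X$ has at most $4D^2/\tau^2$ entries of modulus greater than $\tau/2$. Consider the event that some query, or the output, has such an entry at a leaf that is undisclosed at that time. Its probability is at most
$$\frac{4(N+1)dD^2}{\tau^2(n-d)},$$
which is at most $1/4$ for large $n$. The event that some sample has $\chi=1$ has probability at most $N/d\le1/4$.

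**Comparison with the true oracle.** Zeroing entries of modulus at most $\tau/2$ changes neither $\tilde x$ nor $\phi$. So, outside the two events, the ideal and the true runs coincide. In that case, at each of the undisclosed positions, $|\hat x_i|\le1/(4d)$ and $x_i^\star\ge1/(2d)$. Hence
$$\mathbb E\|\hat x-x^\star\|^2\ge\frac12\cdot\frac d2\cdot\frac1{16d^2}=\frac1{64d}>\varepsilon^2.$$
This is an average over $U$, so it holds for some fixed $U$. ∎

**Theorem 5.6.** *There is an absolute constant $C$ with the following property. For every $\theta\in(0,\pi/2)$, with $\alpha=1-2\theta/\pi$, there are exponents*
$$\max\Big\{\frac1{1+\alpha},\ 1-C\alpha^2\Big\}<s<t<1$$
*such that, in the model of Definition 3.2, for all sufficiently large $\kappa$ and $S=\kappa^s$,*
$$\mathcal N_\theta(\kappa,S)\ \ge\ \kappa^t\ \ge\ \tfrac12\kappa^{t-s}\big(\mathcal N_\theta(\kappa,0)+S\big).$$

*Proof.* For a selector of size $b$ and range $R$, put $t_*=\ln b/\ln(8Rb)$. Lemma 5.2 with large $b$ gives $t_*>1/(1+\alpha)$. For small $\alpha$, Lemma 5.3 allows $\ln b\ge c/\alpha^2$ with $R=130$, which gives $t_*>1-C\alpha^2$. After enlarging $C$, the latter inequality is automatic for the remaining values of $\alpha$. Fix whichever selector has the larger $t_*$.

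With $w=8R$, fix $M$ so large that
$$t_0:=\frac{\ln b-M^{-1}\ln(3Mb)}{\ln(bw)}$$
still exceeds both thresholds. Put
$$g_0=\frac{2\ln(1+1/w)}{M\ln(bw)}>0.$$

Given a large $\kappa$, let $r$ be the largest integer with $1+\ell\le\kappa$ in (5.2). With constants depending only on $\theta$,
$$\kappa\asymp(bw)^{Mr},\qquad d/q\asymp\kappa^{t_0},\qquad\beta^2d/q\asymp\kappa^{t_0-g_0}.$$
Choose $s<t$ in $(t_0-g_0,t_0)$, above both thresholds. Since $\mathcal N_\theta$ is nondecreasing in each argument, Lemma 5.5 gives $\mathcal N_\theta(\kappa,\kappa^s)\ge\kappa^t$ for large $\kappa$.

Finally, apply Theorem 4.4 with $a<\alpha$ chosen so that $1/(1+a)<s$. It gives $\mathcal N_\theta(\kappa,0)\le\kappa^s$ for large $\kappa$, which proves the second inequality. ∎

## 6. Conclusion

For gradients and for general strongly monotone operators, the optimization cost and the statistical cost add. For every sector in between, we have shown that they do not. In high dimension, with bounded variance and feasible queries, there are noise levels at which every algorithm needs polynomially more calls than the sum of the two costs. No choice of momentum, step sizes or batches removes this loss.

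Two questions remain open. The first is the exact trade-off, which lies between Theorems 4.4 and 5.6. The second is how much of the loss survives when the sample operators have Lipschitz constants comparable to $L$.

## References

[1] J. N. Ezeora, F. O. Nwawuru, and J.-C. Yao. C-FISTA-inspired single-projection algorithm for stochastic variational inequalities with applications in network bandwidth allocation problem. *Journal of Decision Making and Healthcare*, 3(2):78–107, 2026.

[2] H. Jiang and H. Xu. Stochastic approximation approaches to the stochastic variational inequality problem. *IEEE Transactions on Automatic Control*, 53:1462–1475, 2008.

[3] A. N. Iusem, A. Jofré, R. I. Oliveira, and P. Thompson. Extragradient method with variance reduction for stochastic variational inequalities. *SIAM Journal on Optimization*, 27:686–724, 2017.

[4] C. Garner and S. Zhang. Linearly-convergent FISTA variant for composite optimization with duality. *Journal of Scientific Computing*, 94:Article 65, 2023.

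[5] S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. *SIAM Journal on Optimization*, 23:2061–2089, 2013.

[6] G. Kotsalis, G. Lan, and T. Li. Simple and optimal methods for stochastic variational inequalities, I: operator extrapolation. *SIAM Journal on Optimization*, 32:2041–2073, 2022.

[7] Y. Chen, G. Lan, and Y. Ouyang. Accelerated schemes for a class of variational inequalities. *Mathematical Programming*, 165:113–149, 2017.

[8] Y. Ji, G. Lan, and J. Zhu. Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188, 2026.

[9] W. Niethammer and R. S. Varga. The analysis of k-step iterative methods for linear systems from summability theory. *Numerische Mathematik*, 41:177–206, 1983.

[10] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020. arXiv:2001.00602.

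[11] J. Lee, E. K. Ryu, and C. Yun. Nesterov acceleration with operator decomposition. arXiv:2604.11105, 2026.

[12] O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146:37–75, 2014.

[13] H. Mohammadi, M. Razaviyayn, and M. R. Jovanović. Robustness of accelerated first-order algorithms for strongly convex optimization problems. *IEEE Transactions on Automatic Control*, 66:2480–2495, 2021.

[14] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

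[17] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6:89–108, 1968.

[18] Y.-S. Cho and K. S. Narendra. An off-axis circle criterion for stability of feedback systems with a monotonic nonlinearity. *IEEE Transactions on Automatic Control*, 13:413–416, 1968.

[19] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26:57–95, 2016.

[20] Y. Malitsky and M. K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM Journal on Optimization*, 30:1451–1472, 2020.

[21] N. J. Zabusky and M. D. Kruskal. Interaction of "solitons" in a collisionless plasma and the recurrence of initial states. *Physical Review Letters*, 15:240–243, 1965.
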